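\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\E}{\mathbb{E}}

\title{When Greedy Is Nearly Optimal:\\ A Square-Root Law for Teaching Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Greedy teaching protocol hands out witnesses in order of size, each to the first consistent representation that is still untaught. Ferri et al.\ showed that, when examples may have different sizes, its largest witness can exceed that of the Optimal protocol by any amount. We determine the worst-case gap when the size of a witness is its number of examples. If the domain has $n$ points and Optimal needs $d$ examples, the gap is $(1+o(1))\sqrt{2d/\log_2((n-d)/d)}$, provided $\log n\ll d$ and $n-2d\gg n^{2/3}$. Redundancy can make Greedy fail altogether, and we locate the sharp threshold for this at $d\approx n/2-0.5065\,n^{2/3}$. Without redundancy Greedy never needs more than $d+\sqrt{2d}+O(1)$ examples, and the order $\sqrt d$ is best possible. The earlier guarantee was $2d$, for $d\le n/5$. For the class of all concepts we find the worst case of Greedy up to an additive constant. It is about $0.2271n$, where the known upper bound was $0.83n$.
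\end{abstract}

\section{Introduction}

In \emph{machine teaching}, a teacher conveys a target to a learner through a small set of labelled examples, called a witness. Ferri et al.~\cite{ferri} proposed that the target be a \emph{representation} of a concept, since most languages can express a concept in many ways. They compared two ways of giving each representation its own consistent witness. The Optimal protocol minimizes the largest witness over all such assignments. The Greedy protocol scans the witnesses from small to large and never revises a decision.

How much does Greedy lose? Theorem~4 of~\cite{ferri} says that the loss can be arbitrarily large. It lets the sizes of examples vary, and its proof uses a concept that is consistent with no witness in a long range of sizes. This cannot happen when size is cardinality, the usual measure in teaching. For that case Ferri et al.\ began a counting argument, which led them to a conjecture on projections of binary matrices.

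The conjecture was proved by H{\aa}vardstun et al.~\cite{hkst}. Simon~\cite{simon} studied Greedy on general ordered bipartite graphs, and showed that it is optimal under a suitable order of the concepts. The closest work to ours is by Simon and Telle~\cite{st}, who treat classes without redundancy on a domain of $n$ points. They show that Greedy and Optimal can differ, and that if Optimal needs $d\le n/5$ examples then Greedy needs at most $2d$. For the class of all $2^n$ concepts and large $n$, they place the worst case of Greedy between $0.22n$ and $\lceil0.83n\rceil$.

In Section~\ref{sec-comp} we find the size of the gap, with any amount of redundancy allowed. Our main result, Theorem~\ref{thm-main}, is that in the worst case Greedy needs
\[
d+(1+o(1))\sqrt{\frac{2d}{\log_2((n-d)/d)}}
\]
examples, as long as $\log n=o(d)$ and $(n-2d)/n^{2/3}\to\infty$. The lower bound strengthens the theorem of Ferri et al.: the gap is unbounded even when every example has size one and every witness is allowed. The upper bound replaces the factor $2$ of Simon and Telle by $1+o(1)$, and holds for redundant classes too.

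Does redundancy affect the gap? When $n/d\to\infty$ it does not change the leading term, which is already attained without redundancy. In general, the largest gap for classes without redundancy is $\Theta(\sqrt d)$ (Corollary~\ref{cor-concepts}). With redundancy, however, $d$ can approach $n/2$. The gap then grows to order $n^{2/3}$, and past a sharp threshold Greedy may leave a representation untaught (Theorem~\ref{thm-threshold}).

In Section~\ref{sec-bool} we combine the counting argument of~\cite{ferri} with the theorem of~\cite{hkst} and a matching construction. This determines the worst case of Greedy on the class of all concepts up to an additive constant. Section~\ref{sec-disc} lists what remains open.

\section{Machine Teaching definitions}

Let $X$ be a domain of $n$ points. A \emph{concept} is a subset of $X$, viewed also as a $0/1$ labelling. A \emph{representation class} is a finite set $R$ in which each $r$ denotes a concept $[r]$. It is a \emph{concept class} if no two representations denote the same concept. A \emph{witness} $w$ is a $0/1$ labelling of a subset of $X$, its \emph{support}, which may be empty. Its size $|w|$ is the size of the support. A representation $r$ is \emph{consistent} with $w$ if $[r]$ extends $w$.

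A teacher mapping assigns distinct consistent witnesses to all representations. We write $\Opt(R)$ for the least $d$ such that some teacher mapping uses only witnesses of size at most $d$. This is Optimal-1 in~\cite{ferri}.

Greedy is given an order on $R$, and an order on the witnesses in which smaller witnesses come first. It processes the witnesses in turn. Each is assigned to the earliest untaught representation consistent with it, or is dropped if there is none. We write $\Gr(R)$ for the largest size used, maximized over both orders, with $\Gr(R)=\infty$ if some run leaves a representation untaught. A concept class has $\Gr\le n$, because a witness of size $n$ is consistent with only one concept. For concept classes, $\Opt$ and $\Gr$ are the parameters SMN and GMN of~\cite{st}. The worst-case gap is
\[
\Gamma(n,d)=\max\{\Gr(R):\Opt(R)\le d\}-d,
\]
and $\Gamma_0(n,d)$ is the same quantity over concept classes only.

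For a set $A$ of representations, $m_j(A)$ is the number of witnesses of size $j$ consistent with some member of $A$. We write $\log$ for $\log_2$ and $\binom n{\le d}$ for $\sum_{i\le d}\binom ni$.

We use two standard tools. The first follows from Hall's theorem. If the edges of a bipartite graph have nonnegative weights such that each left vertex sends weight at least $1$ and each right vertex receives at most $1$, then some matching covers the left side. The second is the Chernoff--Hoeffding bound~\cite{hoeffding}. If $\xi$ is binomial or hypergeometric, with $q$ draws and mean $\mu$, then for $0<\delta<1$ and $a>0$,
\[
\Pr[\xi\le(1-\delta)\mu]\le e^{-\delta^2\mu/2},\qquad \Pr[\xi\ge\mu+a]\le e^{-2a^2/q}.
\]

\section{Formal comparisons}
\label{sec-comp}

We first bound the gap from above, then construct classes on which Greedy is slow, and finally show that the two bounds meet.

\subsection{An upper bound}

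Fix a run of Greedy, and let $A_j$ be the set of representations still untaught after all witnesses of size at most $j$ have been processed. A witness of size $j$ that is consistent with a member of $A_j$ cannot have been dropped. It was therefore assigned to a member of $A_{j-1}$, and so
\begin{equation}\label{eq-basic}
m_j(A_j)\le|A_{j-1}|.
\end{equation}
This is the observation behind the counting argument in~\cite{ferri}. We combine it with the fact that a good teacher mapping bounds the size of every subset of $R$.

\begin{theorem}\label{thm-upper}
Let $\Opt(R)\le d$ and $\Gr(R)>d+t$, where $1\le t\le n-d$. Then
\[
\prod_{i=1}^t\frac{\binom n{d+i}}{\binom n{\le d}}\le2^d.
\]
\end{theorem}

\begin{proof}
Let $p_j(A)=m_j(A)/\binom nj$. This is the average number of labellings that $A$ induces on a set of $j$ points, so it is nondecreasing in $j$. For nonempty $A$ it lies between $1$ and $2^j$. Since $\Opt(R)\le d$, every $A\subseteq R$ satisfies
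\[
|A|\le\sum_{i\le d}m_i(A)\le\binom n{\le d}p_d(A).
\]
Take a run with $A_{d+t}\ne\emptyset$. For $d<j\le d+t$, inequality \eqref{eq-basic} gives
\[
\binom njp_j(A_j)\le|A_{j-1}|\le\binom n{\le d}p_{j-1}(A_{j-1}).
\]
Multiplying over $j$ bounds the product by $p_d(A_d)/p_{d+t}(A_{d+t})\le2^d$.
\end{proof}

In the range $d\le n/5$ this takes a simple form.

\begin{corollary}\label{cor-explicit}
If $2\le d\le n/5$, then $\Gamma(n,d)\le\lceil\sqrt{2d}\,\rceil$.
\end{corollary}

\begin{proof}
Let $t=\lceil\sqrt{2d}\,\rceil\le d$. We have $\binom n{\le d}\le\frac43\binom nd$, since consecutive terms of the sum grow by a factor of at least $4$. For $i\le d$ we also have
\[
\binom n{d+i}\Big/\binom nd=\prod_{l=1}^i\frac{n-d-i+l}{d+l}\ge2^i.
\]
The $i$th factor in Theorem~\ref{thm-upper} thus exceeds $2^{i-1/2}$, and the product exceeds $2^{t^2/2}\ge2^d$.
\end{proof}

\subsection{Classes on which Greedy is slow}

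To delay one representation, we let others take all its small witnesses. Those must be delayed in their turn, and so on. The next lemma states what is needed. Ordering representations by their intended witnesses is a device from~\cite{simon}; see also~\cite[Remark~2.1]{st}.

\begin{lemma}\label{lem-block}
Let $V_0\supseteq V_1\supseteq\dots\supseteq V_{g+1}$ be sets of concepts, with $g\le n$. Let $U_j$ be the set of witnesses of size $j$ consistent with some concept in $V_{j+1}$, and let $U=U_0\cup\dots\cup U_g$. Suppose $R$ contains distinct representations $r_*$ and $r_w$, for $w\in U$, such that $[r_*]\in V_{g+1}$, $[r_w]\in V_{|w|}$, and $r_w$ is consistent with $w$. Then $\Gr(R)>g$. In particular, $\Gr(R)=\infty$ if $g=n$.
\end{lemma}

\begin{proof}
Within each size, put the witnesses of $U$ first. Order $R$ by listing the $r_w$ in the order of their witnesses, then $r_*$, then the rest. We claim, by induction along the witnesses of size at most $g$, that each $w\in U$ is assigned to $r_w$, and that no other witness is assigned to $r_*$ or to any $r_{w'}$.

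When $w\in U$ is reached, $r_w$ is the earliest untaught representation, so it receives $w$. When $w\notin U$ is reached, all $r_{w'}$ with $|w'|\le|w|$ have been taught. The other $r_{w'}$, and $r_*$, denote concepts in $V_{|w|+1}$ and are thus inconsistent with $w$. This proves the claim, so $r_*$ receives no witness of size at most $g$.
\end{proof}

To match Theorem~\ref{thm-upper}, each concept must share its witnesses of size $d+i$ among about $\binom n{d+i}/\binom nd$ others. At the same time, $d$ examples must nearly tell all these concepts apart. We achieve both with a random tree of sets. The idea is akin to superposition codes~\cite{cover} and list decoding~\cite{elias} in information theory.

For the rest of this subsection, fix $0<\eta\le1/400$ and consider a sequence of parameters with $d\to\infty$ and
\begin{equation}\label{eq-param}
t=O(d^{2/3}),\quad b_0,\dots,b_t\ge0,\quad\max_ib_i=o(d),\quad\sum_{i=0}^tb_i\le(1-200\eta)d.
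\end{equation}
All assertions are for sufficiently large $d$. An integer $q$ is \emph{central} if $|q-d|\le\eta d$.

\begin{lemma}\label{lem-tree}
Let $Z$ be a set of $N\ge2d$ points, with $\log N=o(d)$. There is a finite rooted tree in which each node $v$ has a set $c_v\subseteq Z$ and an integer rank $\rk(v)\ge0$, and \emph{accepts} certain subsets of $Z$ of central size. The root has rank $t+1$, ranks strictly decrease from parent to child, and the following hold.
\begin{enumerate}
\item[(i)] For each central $q$, each node accepts at least half of the $q$-subsets of $Z$.
\item[(ii)] For all $y\subseteq D\subseteq Z$, at most $d^3$ nodes $v$ accept $D$ and have $c_v\cap D=y$.
\item[(iii)] For each node $v$ and each $0\le i<\rk(v)$, there is a randomized rule mapping every $Q\subseteq Z$ of central size to a node $v'$ with $c_{v'}\cap Q=c_v\cap Q$. The node $v'$ is either $v$ or a child of $v$ of rank $i$. If $Q$ is uniform among the sets of a given central size, then $v'=v$ with probability at most $e^{-\eta^2d/4}$, and $v'$ is any given child with probability at most $2^{-b_i}d^{-4}$.
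\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le i\le t$ put
\[
h_i=\lceil b_i/2+d^{1/4}\rceil,\qquad s_i=\lceil(1+3\eta)h_iN/d\rceil,\qquad M_i=\lceil4^{(1+11\eta)h_i}\rceil.
\]
Then $s_i\le(1+4\eta)h_iN/d=o(N)$, and \eqref{eq-param} gives
\begin{equation}\label{eq-sums}
\sum_ih_i\le(1-100\eta)\frac d2,\qquad\sum_is_i\le(1-96\eta)\frac N2.
\end{equation}
Give each node $v$ exactly $M_i$ children of rank $i$, for every $0\le i<\rk(v)$. The tree has $\prod_i(1+M_i)=2^{O(d)}$ nodes. The root gets the empty set. A child of $v$ of rank $i$ gets $c_v\cup I$, where its \emph{increment} $I$ is a uniformly random $s_i$-subset of $Z\setminus c_v$, drawn with fresh randomness.

A node $v$ accepts a set $D$ of central size if two conditions hold. First, $|D\setminus c_v|\ge d/2$. Second, for every non-root node $a$ on the path from the root to $v$, including $v$, the set $D$ contains at least $h_{\rk(a)}$ points of the increment of $a$. We show that (i) always holds, and that (ii) and (iii) hold with probability tending to $1$.

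\emph{Property (i).} Let $D$ be uniform of a given central size. Its expected intersection with an increment of rank $i$ is at least $(1-\eta)(1+3\eta)h_i\ge(1+\eta)h_i$. By \eqref{eq-sums}, $\E|D\setminus c_v|\ge(1+\eta)d/2$. So $v$ fails to accept $D$ with probability at most $(t+2)e^{-\Omega(d^{1/4})}\le1/2$.

\emph{Property (ii).} Fix $D$ of central size and $y\subseteq D$. Let $E_v$ be the event that $v$ accepts $D$ and $c_v\cap D=y$, and let $S$ be the number of these events that occur. Fix a subtree $P$ containing the root, and condition on the sets of its nodes. We claim that
\begin{equation}\label{eq-cond}
\E\bigl[S\mid(c_a)_{a\in P}\bigr]\le2|P|.
\end{equation}

Let $v\notin P$, and let $a$ be the last node of $P$ on the path to $v$. Let $h=h(a,v)$ be the sum of the $h_i$ over the ranks of the nodes after $a$ on this path. Put $f=\lceil d/2\rceil$, so that $f\ge(1+100\eta)h$ by \eqref{eq-sums}. The event $E_v$ is impossible unless $c_a\cap D\subseteq y$, $|y\setminus c_a|\ge h$ and $|D\setminus y|\ge f$. It also requires $(c_v\setminus c_a)\cap D=y\setminus c_a$. Now $c_v\setminus c_a$ is a uniform subset of $Z\setminus c_a$ of a fixed size. Hence all subsets of $D\setminus c_a$ of size $|y\setminus c_a|$ are equally likely to be its intersection with $D$. The conditional probability of $E_v$ is therefore at most the reciprocal of
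\[
\binom{h+f}h=\binom{2h}h\prod_{l=1}^h\frac{f+l}{h+l}\ge\frac{4^h(1+50\eta)^h}{2h+1}\ge4^{(1+12\eta)h}.
\]
The last step uses $4^{12\eta}\le1+20\eta$ and $h\ge d^{1/4}$.

Set $h(a,a)=0$. The sum of $4^{-(1+12\eta)h(a,v)}$ over $v=a$ and all descendants $v$ of $a$ is
\[
\prod_{i<\rk(a)}\bigl(1+M_i4^{-(1+12\eta)h_i}\bigr)\le\bigl(1+2\cdot4^{-\eta d^{1/4}}\bigr)^{t+1}\le2.
\]
Summing over $a\in P$ proves \eqref{eq-cond}.

Taking $P$ to be the root gives $\E S\le2$. For $k\ge1$, write
\[
\E S^{k+1}=\sum_{v_1,\dots,v_k}\E\bigl[\mathbf 1_{E_{v_1}}\cdots\mathbf 1_{E_{v_k}}S\bigr].
\]
In each term let $P$ be the union of the paths from the root to $v_1,\dots,v_k$. It has at most $k(t+2)$ nodes, and their sets determine the $k$ events. So \eqref{eq-cond} gives $\E S^{k+1}\le2k(t+2)\,\E S^k$, and hence $\E S^k\le(2k(t+2))^k$. For $k=d^2$ we have $4k(t+2)\le d^3$, and Markov's inequality yields $\Pr[S>d^3]\le2^{-d^2}$. There are at most $(2N+1)^{2d}=2^{o(d^2)}$ pairs $(D,y)$, so a union bound gives (ii).

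\emph{Property (iii).} Fix $v$ and $i$, condition on $c_v$, and let $z=|Z\setminus c_v|\ge N/2$. Call a set $Q$ of central size \emph{regular} if $|Q\setminus c_v|\le(1+2\eta)zd/N$. For a uniform set of a given central size, this threshold exceeds the mean by at least $\eta d/2$. Such a set is therefore irregular with probability at most $e^{-\eta^2d/4}$.

Let $\pi(Q)$ be the probability that a uniform $s_i$-subset of $Z\setminus c_v$ misses $Q$. For regular $Q$,
\[
\pi(Q)\ge\Bigl(1-(1+3\eta)\frac dN\Bigr)^{s_i}\ge\Bigl(\frac{1-3\eta}2\Bigr)^{2ds_i/N}\ge4^{-(1+10\eta)h_i}.
\]
The first step uses $s_i=o(z)$. The second uses $1-\theta x\ge(1-x)^\theta$ with $\theta=2d/N\le1$. The third uses $1-3\eta\ge2^{-5\eta}$ and $(1+4\eta)(1+5\eta)\le1+10\eta$.

The number of children of rank $i$ whose increments miss a regular $Q$ is thus binomial with mean $M_i\pi(Q)\ge4^{\eta d^{1/4}}$. It falls below half its mean with probability at most $\exp(-4^{\eta d^{1/4}}/8)$. There are only $2^{o(d^2)}$ triples $(v,i,Q)$, so with probability tending to $1$ this never happens.

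Fix such an outcome. The rule maps an irregular $Q$ to $v$, and a regular $Q$ to a uniformly chosen child of rank $i$ whose increment misses $Q$. A child with increment $I$ is then chosen with probability at most
\[
\frac2{M_i}\,\E_Q\Bigl[\frac{\mathbf 1(Q\text{ regular},\ Q\cap I=\emptyset)}{\pi(Q)}\Bigr],
\]
where irregular sets contribute zero. By symmetry the expectation is the same for every $s_i$-subset $I$ of $Z\setminus c_v$. It equals its average over $I$, which is $\Pr[Q\text{ regular}]\le1$. Finally, $2/M_i\le2^{1-b_i}4^{-d^{1/4}}\le2^{-b_i}d^{-4}$.
\end{proof}

We now turn the tree into a representation class. To remove redundancy, we set aside a small part of the domain on which copies of a concept can differ.

\begin{theorem}\label{thm-lower}
Assume \eqref{eq-param}, $n\ge2d$ and $\log n=o(d)$.
\begin{enumerate}
\item[(a)] If $\binom n{d+i}\le2^{b_i}\binom nd$ for $0\le i\le t$, then some representation class on $n$ points has $\Opt=d$ and $\Gr>d+t$.
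\item[(b)] If in addition $\sum_{j>d+t}\binom nj\le d^{-4}\binom nd$, then some representation class on $n$ points has $\Opt=d$ and $\Gr=\infty$.
\item[(c)] If $n/d\to\infty$ and $(2n/d)^i\le2^{b_i}$ for $0\le i\le t$, then some concept class on $n$ points has $\Opt=d$ and $\Gr>d+t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Split $X$ into $Y$ and $Z$. In (a) and (b) let $Y=\emptyset$, and in (c) let $|Y|=\lceil3d+d\log(2en/d)\rceil=o(n)$. Take the tree of Lemma~\ref{lem-tree} on $Z$. For a node $v$, let $\Omega_v=\{c\subseteq X:c\cap Z=c_v\}$, and let $W_j(v)$ be the set of witnesses of size $j$ consistent with a concept in $\Omega_v$. A support $D$ carries $2^{|D\cap Y|}$ of these, so $F_j=|W_j(v)|$ does not depend on $v$. In all three cases,
\begin{equation}\label{eq-F}
F_{d+i}\le2^{b_i}F_d\qquad(0\le i\le t).
\end{equation}
In (c) this follows from $(j+1)F_{j+1}\le2nF_j$, obtained by deleting one example in all possible ways.

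Let $d\le j\le d+t$, and let $w$ be uniform in $W_j(v)$. Given its size, the part of the support of $w$ in $Z$ is uniform. That size is central unless more than $\eta d$ points of the support lie in $Y$. A uniform $j$-set has so many points in $Y$ with probability at most $2^j(|Y|/n)^{\eta d}$, and each support carries between $1$ and $2^j$ witnesses. So the size fails to be central with probability at most $4^j(|Y|/n)^{\eta d}\le2^{-d}$.

Let $W^+(v)$ consist of the members of $W_d(v)$ whose support meets $Z$ in a set accepted by $v$. By the previous paragraph and (i), $|W^+(v)|\ge F_d/3$.

Let $g=d+t$ in (a) and (c), and $g=n$ in (b). Put $V_j=2^X$ for $j\le d$, and
\[
V_j=\bigcup\{\Omega_v:\rk(v)\ge\min(j-d,\,t+1)\}\qquad(d<j\le g+1).
\]
Define $U_j$ and $U$ as in Lemma~\ref{lem-block}. Form a bipartite graph with left side $\{*\}\cup U_d\cup\dots\cup U_g$, and with all witnesses of size $d$ on the right. Join $w$ to $u$ if some concept in $V_{|w|}$ is consistent with both. Join $*$ to $u$ if some concept in $V_{g+1}$ is consistent with $u$. We will find a matching covering the left side.

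To \emph{send $w$ through a node $v'$} means the following. Extend the labels of $w$ on $Y$ uniformly at random to all of $Y$, and label $Z$ by $c_{v'}$. This gives a concept $c\in\Omega_{v'}$. Among the $d$-sets $D$ such that $v'$ accepts $D\cap Z$, independently choose one with probability proportional to $2^{|D\cap Y|}$. Let $u$ be the restriction of $c$ to $D$. One unit of weight leaves $w$, divided according to the distribution of $u$.

For every node $v$, every $0\le i<\rk(v)$ and every $w\in W_{d+i}(v)$, let $Q$ be the part of the support of $w$ in $Z$. Choose $v'$ by the rule in (iii) if $|Q|$ is central, and let $v'=v$ otherwise. Send $w$ through $v'$, averaging over the choice of $v'$. The concept $c$ is consistent with $w$ and lies in $V_{d+i}$, so the weight travels along edges. Also send $*$, treated as the empty witness, through the root. In (b), send every $w\in U$ with $|w|>d+t$ through the root as well. Every left vertex has now sent weight at least $1$.

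For fixed $v$ and $i$, and $w$ uniform in $W_{d+i}(v)$, the labels of $c$ on $Y$ are uniform and independent of the support of $w$. They are thus independent of $v'$. So the weight passing through any node $v'$ is spread evenly over $W^+(v')$, and the same is true of the additional weight through the root. The weight through $v'$ has at most four sources.
\begin{itemize}
\item Its parent contributes at most $F_{d+i}2^{-b_i}d^{-4}$, where $i=\rk(v')$.
\item The node itself contributes at most $\sum_{i=0}^tF_{d+i}(2^{-d}+e^{-\eta^2d/4})$.
\item The vertex $*$ contributes at most $1$.
\item In (b), the large witnesses contribute at most $\sum_{j>d+t}\binom nj$.
\end{itemize}
Each amount is at most $d^{-4}F_d$, by \eqref{eq-F}, $\max_i b_i=o(d)$, $F_d\ge2^d$ and the hypothesis of (b). By (ii), a right vertex lies in $W^+(v')$ for at most $d^3$ nodes. It therefore receives weight at most
\[
d^3\cdot4d^{-4}F_d\cdot\frac3{F_d}=\frac{12}d\le1.
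\]
So there is a matching $w\mapsto u(w)$ covering the left side. Extend it by $u(w)=w$ for $|w|<d$, which keeps it injective.

For each $w\in U$, create a representation $r_w$ denoting a concept in $V_{|w|}$ that is consistent with $w$ and $u(w)$. Create $r_*$ denoting a concept in $V_{g+1}$ that is consistent with $u(*)$. Let $R$ be the resulting class. Lemma~\ref{lem-block} gives $\Gr(R)>g$, and the map $u$ gives $\Opt(R)\le d$. In fact $\Opt(R)=d$, since $R$ has more members than there are witnesses of size less than $d$.

In (c), the two witnesses constrain at most $3d$ points, and each $V_j$ is closed under changing labels on $Y$. Each representation thus has at least $2^{|Y|-3d}\ge(2en/d)^d$ admissible concepts. As $u$ is injective, $|R|\le2^d\binom n{\le d}\le(2en/d)^d$. We can therefore choose the concepts one at a time so that they are distinct.
\end{proof}

\subsection{The size of the gap}

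Put $L_i=\log\bigl(\binom n{d+i}/\binom nd\bigr)$. For $d\le n/2$ we have $\binom n{\le d}\le(d+1)\binom nd$. So for $d\to\infty$ and $t=O(d^{2/3})$, Theorem~\ref{thm-upper} says that
\begin{equation}\label{eq-nec}
\Gamma(n,d)>t\quad\text{implies}\quad\sum_{i=1}^tL_i\le d+t\log(d+1)=(1+o(1))d.
\end{equation}
Theorem~\ref{thm-lower} is close to a converse, and together they give our main result.

\begin{theorem}\label{thm-main}
Let $d\to\infty$, with $\log n=o(d)$ and $(n-2d)/n^{2/3}\to\infty$. Then
\[
\Gamma(n,d)=(1+o(1))\sqrt{\frac{2d}{\log((n-d)/d)}}.
\]
If moreover $n/d\to\infty$, the same holds for $\Gamma_0(n,d)$.
\end{theorem}

\begin{proof}
Let $\beta=\log((n-d)/d)$ and $\gamma=\sqrt{2d/\beta}$. The hypotheses give $\beta=o(d)$ and $\beta d^{1/3}\to\infty$. Hence $\gamma\to\infty$, $\gamma=o(d^{2/3})$ and $\gamma/d=o(\beta)$. Fix $\theta>0$ and let $t=\lfloor\theta\gamma\rfloor$. Uniformly for $i\le t$,
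\[
L_i=\sum_{l=1}^i\log\frac{n-d-l+1}{d+l}=i\bigl(\beta+O(t/d)\bigr)=(1+o(1))i\beta.
\]
Thus $\sum_{i\le t}L_i=(\theta^2+o(1))d$ and $\max_{i\le t}L_i=O(d/\gamma)=o(d)$.

If $\theta>1$, then \eqref{eq-nec} gives $\Gamma(n,d)\le t$ for large $d$. If $\theta<1$, then $b_i=L_i$ satisfies \eqref{eq-param} for a small enough $\eta$, and Theorem~\ref{thm-lower}(a) gives $\Gamma(n,d)>t$. When $n/d\to\infty$ we have $\log(2n/d)=(1+o(1))\beta$. So for $\theta<1$ we may instead take $b_i=i\log(2n/d)$, and Theorem~\ref{thm-lower}(c) gives $\Gamma_0(n,d)>t$. Since $\Gamma_0\le\Gamma$, both statements follow.
\end{proof}

The condition $\log n=o(d)$ only excludes a range in which the gap is bounded. Indeed, if $\log n\ge\varepsilon d$ and $d$ is large, each of the first $d$ factors in Theorem~\ref{thm-upper} exceeds $\sqrt n$, so $\Gamma(n,d)\le\lceil2/\varepsilon\rceil$. For concept classes we can drop the conditions on $n$ altogether.

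\begin{corollary}\label{cor-concepts}
For all $n$ and $d$ we have $\Gamma_0(n,d)\le\sqrt{2d}+O(1)$, with an absolute implied constant. Moreover, $\max_n\Gamma_0(n,d)=\Theta(\sqrt d)$ as $d\to\infty$.
\end{corollary}

\begin{proof}
As $\Gr\le n$ for concept classes, we may assume that $n$ is large. Every concept class then has $\Opt\le\lfloor0.23n\rfloor$, because this holds for the class of all concepts (see~\cite{st}, or the first paragraph of the proof of Theorem~\ref{thm-power}). So we may assume $d\le0.23n$. For $d\le n/5$ apply Corollary~\ref{cor-explicit}, with $2$ in place of $d$ if $d<2$. For $n/5<d\le0.23n$ apply Theorem~\ref{thm-main}, noting that $\log((n-d)/d)>3/2$.

Suppose the lower bound fails. Then along a sequence of values of $d$ we have $\max_n\Gamma_0(n,d)\le\varepsilon_d\sqrt d$, with $0<\varepsilon_d\to0$. Let $k=\lfloor\min(1/\varepsilon_d,\sqrt d)\rfloor$ and $n=(1+2^k)d$. Theorem~\ref{thm-main} gives $\Gamma_0(n,d)\ge(1-o(1))\sqrt{2\varepsilon_dd}$, a contradiction.
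\end{proof}

It remains to see what happens with redundancy when $d$ is near $n/2$. Let
\[
\lambda_*=\Bigl(\frac{3\ln2}{16}\Bigr)^{1/3}\approx0.5065.
\]

\begin{theorem}\label{thm-threshold}
Fix $\lambda>0$, and let $d=n/2-(\lambda+o(1))n^{2/3}$ with $n\to\infty$. If $\lambda<\lambda_*$, then $\Gamma(n,d)=\infty$ for large $n$, and hence also for every larger $d$. If $\lambda>\lambda_*$, then $\Gamma(n,d)=(\sigma+o(1))n^{2/3}$, where $\sigma$ is the solution in $(0,2\lambda)$ of
\[
2\lambda\sigma^2-\tfrac23\sigma^3=\tfrac12\ln2.
\]
\end{theorem}

\begin{proof}
For $l=O(n^{2/3})$ we have
\[
\ln\frac{n-d-l+1}{d+l}=\frac{2(n-2d-2l)}n+O(n^{-2/3}).
\]
So for $i=sn^{2/3}$, uniformly for bounded $s\ge0$,
\begin{equation}\label{eq-L}
L_i\ln2=(4\lambda s-2s^2+o(1))n^{1/3}.
\end{equation}
Summing gives
\[
\sum_{i\le sn^{2/3}}L_i=(\psi(s)+o(1))d,\qquad\text{where }\psi(s)=\frac2{\ln2}\Bigl(2\lambda s^2-\frac23s^3\Bigr).
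\]
The function $\psi$ increases on $[0,2\lambda]$, and $\psi(2\lambda)=(\lambda/\lambda_*)^3$. Put $b_i=\max(L_i,0)$, which is $O(n^{1/3})$ in this range.

Let $\lambda>\lambda_*$, so that $\psi(\sigma)=1$, and take $t=\lfloor sn^{2/3}\rfloor$. For $\sigma<s<2\lambda$, \eqref{eq-nec} gives $\Gamma(n,d)\le t$. For $0<s<\sigma$ we have $\sum_{i\le t}b_i=(\psi(s)+o(1))d$ with $\psi(s)<1$, and Theorem~\ref{thm-lower}(a) gives $\Gamma(n,d)>t$.

Let $\lambda<\lambda_*$, and take $t=\lceil3\lambda n^{2/3}\rceil$. By \eqref{eq-L}, $\sum_{i\le t}b_i=(\psi(2\lambda)+o(1))d$, so \eqref{eq-param} holds for a small enough $\eta$. Since $d+t>n/2$,
\[
\sum_{j>d+t}\binom nj\le n\binom n{d+t}=n\,e^{-(6\lambda^2+o(1))n^{1/3}}\binom nd\le d^{-4}\binom nd.
\]
Theorem~\ref{thm-lower}(b) now gives $\Gamma(n,d)=\infty$.
\end{proof}

\section{All Boolean functions}
\label{sec-bool}

Let $P_n$ be the class of all $2^n$ concepts on $X=\{1,\dots,n\}$. The 3-DNF experiment in~\cite{ferri} uses the class $P_8$. The results above already give $\Gr(P_n)=\Opt(P_n)+O(\sqrt n)$. We show that here the gap is in fact logarithmic.

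We need the theorem of H{\aa}vardstun et al.~\cite[Theorem~2.1]{hkst}. It says that among all sets $A$ of $a$ distinct concepts on $n$ points, and for each $1\le j\le n$, the number $m_j(A)$ is minimized by the binary expansions of $0,\dots,a-1$. Let $F(k,j)$ be the number of witnesses of size $j$ that give label $1$ to none of the points $1,\dots,k$. The case $a=2^{n-k}$ shows that, for $A\subseteq P_n$,
\begin{equation}\label{eq-hkst}
|A|\ge2^{n-k}\quad\text{implies}\quad m_j(A)\ge F(k,j).
\end{equation}

Let $H$ be the binary entropy function, and let $\alpha\approx0.2271$ be the solution of $H(\alpha)+\alpha=1$ in $(0,1/2)$. Put
\[
\tau=\frac\alpha{2(1-\alpha)}\approx0.147,\qquad\rho=-\log\Bigl(1-\frac\alpha2\Bigr)\approx0.174.
\]
Direct calculation gives
\begin{equation}\label{eq-id}
\tfrac12+\tau=\tau^\alpha,\qquad\frac{1+\tau}{1+2\tau}=2^{-\rho},\qquad\frac\tau{\frac12+\tau}=\alpha.
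\end{equation}
The value of $\Opt(P_n)$ below is essentially known~\cite{mansouri,st}. The new statement is the one about Greedy.

\begin{theorem}\label{thm-power}
We have
\[
\Opt(P_n)=\alpha n+\frac{\log n}{2\log(1/\tau)}+O(1),\qquad\Gr(P_n)=\Opt(P_n)+\frac{\log n}{\log(1/\rho)}+O(1).
\]
\end{theorem}

\begin{proof}
Let $n$ be large, and let $j_0$ be the least $j$ with $2^j\binom nj\ge2^n$. These terms at least double at each step while $j\le n/3$. For $j=\alpha n+O(\log n)$, Stirling's formula gives $2^j\binom nj=\Theta(2^n\tau^{\alpha n-j}/\sqrt n)$. Hence
\begin{equation}\label{eq-j0}
\tau^{\alpha n-j_0}=\Theta(\sqrt n).
\end{equation}
The consistency graph between $P_n$ and the witnesses of size $j_0$ is biregular, so it has a matching covering $P_n$. There are fewer than $2^n$ witnesses of size at most $j_0-2$. Thus $\Opt(P_n)\in\{j_0-1,j_0\}$, and \eqref{eq-j0} gives the first formula.

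\emph{Upper bound.} Suppose a run has $A_{j_0+t}\ne\emptyset$, where $1\le t\le\log n$. For $j_0\le j\le j_0+t$ put $k_j=\lceil n-\log|A_j|\rceil$. Then $k_j\le n$, and $k_j\ge1$ because the empty witness teaches a concept. For $j>j_0$ we have $F(0,j)\ge2^{n+1}$, so \eqref{eq-basic} and \eqref{eq-hkst} give
\begin{equation}\label{eq-k}
k_{j-1}\le n+1-\log F(k_j,j)\le\log\frac{F(0,j)}{F(k_j,j)}.
\end{equation}
For a uniform $j$-set $Q$, Jensen's inequality and $j\le n/4$ give
\[
F(k,j)/F(0,j)=\E\,2^{-|Q\cap\{1,\dots,k\}|}\ge2^{-k/4}.
\]
So $k_{j-1}\le k_j/4$. In particular $\sum_jk_j\le2n$, and $k_j\le n/4$ for $j<j_0+t$.

Among the witnesses counted by $F(l,j)$, the fraction that give label $1$ to the point $l+1$ is at most $j/(2(n-l))$. This follows from the symmetry among the last $n-l$ points and between their two labels. Hence for $l\le n/4$,
\[
\frac{F(l+1,j)}{F(l,j)}\ge1-\frac j{2(n-l)}=1-\frac\alpha2-O\Bigl(\frac{l+\log n}n\Bigr).
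\]
Inserting this in \eqref{eq-k} yields
\[
k_{j-1}\le\rho k_j\Bigl(1+O\Bigl(\frac{k_j+\log n}n\Bigr)\Bigr)\qquad(j_0<j<j_0+t).
\]
The error terms have bounded sum, so $1\le k_{j_0}=O(n\rho^t)$. Thus $t\le\log n/\log(1/\rho)+O(1)$. As $\log(1/\rho)>2$, this excludes $t=\lfloor\log n\rfloor$, and with it every larger $t$.

\emph{Lower bound.} We will choose integers $0\le z_0\le\dots\le z_{g+1}\le n/2$ and apply Lemma~\ref{lem-block}, with $V_j$ the set of concepts disjoint from $\{1,\dots,z_j\}$.

Extend each $w\in U_j$ to a random concept in $V_j$ by labelling the points $x$ outside its support independently. The label is $0$ if $x\le z_j$. It is $1$ with probability $(1+\tau)/2$ if $z_j<x\le z_{j+1}$. It is uniform if $x>z_{j+1}$. Let $w$ send one unit of weight to the concepts according to this distribution.

The weight that $c\in V_j$ receives from $U_j$ is the coefficient of $y^j$ in $\Phi(y)=\prod_x\phi_x(y)$, where $y$ marks the points of the support and
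\[
\phi_x(y)=\begin{cases}
1+y&\text{if }x\le z_j,\\
(1+\tau)/2&\text{if }z_j<x\le z_{j+1}\text{ and }x\in c,\\
(1-\tau)/2+y&\text{if }z_j<x\le z_{j+1}\text{ and }x\notin c,\\
1/2+y&\text{if }x>z_{j+1}.
\end{cases}
\]
The two middle cases agree at $y=\tau$, so \eqref{eq-id} gives $\Phi(\tau)=\tau^{\alpha n}2^{z_j-\rho z_{j+1}}$. Moreover, $\Phi(\tau y)/\Phi(\tau)$ is the generating function of a sum of independent Bernoulli variables, at least $n/2$ of which have mean $\alpha$. A binomial variable with that many trials takes each value with probability $O(n^{-1/2})$, and adding an independent variable preserves this bound. By \eqref{eq-j0}, the weight that $c$ receives from $U_j$ is thus at most
\[
K\tau^{j_0-j}\,2^{z_j-\rho z_{j+1}}
\]
for an absolute constant $K$.

Choose an integer $j_1=j_0-O(1)$ with $K\tau^{j_0-j_1}\le1/8$. Set $z_j=0$ for $j\le j_1+1$, and
\[
z_{j+1}=\lceil(z_j+4(j-j_1))/\rho\rceil\qquad(j>j_1).
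\]
Then $z_{j_1+i}=O(\rho^{-i})$, so $z_{g+1}\le n/2$ for some $g=j_0+\log n/\log(1/\rho)-O(1)$. Since $1/8<\tau<1/2$, a concept receives at most $\frac18\,2^{-|j-j_1|}$ from $U_j$, and at most $3/8$ from all of $U$.

Let an additional vertex $*$ spread one unit evenly over $V_{g+1}$. This adds at most $1/2$ to any concept. By Hall's theorem we can choose distinct concepts $r_w$ and $r_*$ as Lemma~\ref{lem-block} requires, and so $\Gr(P_n)>g$.
\end{proof}

\section{Discussion}
\label{sec-disc}

When every example has the same size, Greedy can fall arbitrarily far behind Optimal, yet its relative loss tends to zero as $d$ grows. This holds for all concept classes, and for all representation classes with $d\le n/2-(\lambda_*+\varepsilon)n^{2/3}$. In these cases the orders may be chosen to suit the learner, for instance by simplicity, at a lower-order cost.

Two questions remain. For concept classes we have the order of the largest gap, and its leading constant when $n/d\to\infty$, but not the constant when $d/n$ is fixed. Also, our upper bounds hold for all orders, whereas our lower bounds choose how ties between witnesses of equal size are broken. A fixed rule, such as the lexicographic one, might allow a smaller gap.

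\end{document}
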